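# Mining Deviants in Seasonal Time Series: Hardness and a Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviant is a point of a time series that is better stored by itself than approximated by a histogram. On seasonal data this test reports the recurring peaks and overlooks a peak that fails to occur. The remedy is to fit a periodic profile together with the histogram and the deviants. The profile, however, ties distant parts of the series to one another.

We prove that the joint problem is NP-hard, and that it nevertheless has a linear-time approximation scheme. Take any series of $N$ points made of whole cycles of a given period, and a budget $B$ shared by buckets and deviants, with the profile stored separately. Using $O(N)+2^{\mathrm{poly}(1/\epsilon)}B$ arithmetic operations, a randomized algorithm finds a representation of storage at most $(1+\epsilon)B$ whose squared error is within a factor $1+\epsilon$ of the best for storage $B$.

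A second scheme, deterministic and polynomial for fixed $\epsilon$, applies when stored numbers have $O(\log N)$ bits. It allows piecewise polynomial trends of fixed degree and separate budgets for buckets, deviants and periodic deviants. It exceeds the first two budgets and the optimal error by a factor of at most $1+\epsilon$.

## 1 Introduction

Jagadish, Koudas and Muthukrishnan [JKM99] identify the outliers of a time series through its representation. A fixed amount of storage is divided between histogram buckets and individually stored points. The points stored in the most accurate representation are the *deviants*. Their paper closes by asking for extensions to periodic patterns of deviants and to other attributes.

Periodicity changes which points are interesting. Consider daily usage of a service that peaks every Monday, except for one Monday when the service is down. A histogram treats the ordinary Mondays as deviants and fits the outage well. Once a weekly profile is part of the representation, the outage is the only point worth storing.

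We must therefore choose a trend, a seasonal profile and a set of outliers together. This is the classical decomposition of a time series, posed as an optimization problem. The dynamic programs for histograms do not solve it, because a prefix of the series interacts with the remainder through every entry of the profile, and the period may be very long.

We obtain three results, for series consisting of whole cycles of one given period.

- **Exact budgets are intractable.** It is NP-hard to decide whether a given storage suffices for zero error. If the phase of a point is replaced by an arbitrary attribute, finding such a representation stays hard even with a small constant fraction of extra storage (Section 4).
- **For periodic data, any constant fraction of extra storage suffices.** When buckets and deviants share a budget, storage and error can both be brought within $1+\epsilon$ of optimal in randomized linear time, for each fixed $\epsilon$. We assume nothing about the noise, the length of the period, or the number and location of the deviants (Section 5).
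- **Periodic deviants can be mined under separate budgets.** When stored numbers have $O(\log N)$ bits, there is a polynomial-time approximation scheme that relaxes the numbers of buckets and deviants by $1+\epsilon$ and respects a limit on nonzero profile entries exactly. It also allows piecewise polynomial trends of fixed degree (Section 6).

The linear-time algorithm rests on a structural fact. After one rough fit, the profile is known, for the purposes of approximation, up to one additive constant on each of a small number of blocks of phases. These constants can be optimized in groups whose size depends only on $\epsilon$.

Section 2 reviews earlier work and Section 3 defines the problems.

## 2 Background

For a sequence $h=h_1\cdots h_N$, a *break* is a pair of adjacent points with different values. A histogram with $B$ buckets is a sequence with at most $B-1$ breaks. Error always means the sum of squared residuals, and running time counts arithmetic operations and comparisons.

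Without a seasonal component, optimal deviants can be found in polynomial time by dynamic programming [JKM99, MSV04, BC20], and histograms have fast approximation algorithms [GKS06]. We use the following result.

**Fact 1 ([ADH+15])** *Given a sequence of length $N$ and an integer $k$, one can find in $O(N)$ time a histogram with $O(k)$ buckets whose error is at most a constant times that of the best histogram with $k$ buckets.*

Seasonal decomposition in the presence of outliers and level shifts has a large literature. STL [CCMT90] and BFAST [VHNC10] alternate between the components. RobustSTL [WGS+19] and OneShotSTL [HLT+23] use filtering and convex penalties. Penalized estimation of breaks in seasonal series is studied in [WSM15], and statistical detection of anomalies in [ZPE25]. We know of no earlier approximation scheme for the joint problem on arbitrary data with an unbounded period.

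Several of our tools come from elsewhere. Recovering a consensus from a few fully guessed rows is the method of Li, Ma and Wang [LMW02], and related sampling solves dense matrix problems in which all disagreements count equally [KS09, CFG+24]. Lemma 4 adapts the leave-one-out arguments of [FW02, CLM+15]. Lemma 5 is list trimming in the manner of [IK75].

## 3 Seasonal Deviants: Motivation and Definitions

It is tempting to estimate the profile first and look for deviants afterwards. Take the series $0,0,0,9,9,9$ with period 2. Two buckets and a zero profile represent it exactly. But the two phases have medians $0,9$ and means $3,6$. After either pair is subtracted, two units of storage no longer give zero error.

Let the series be $v=v_1\cdots v_N$, with period $p$ and $N=Mp$. We also write a point as $(r,j)$, where $r\le M$ is its *cycle* and $j\le p$ its *phase*.

**Definition 1** *A representation consists of a trend $h\in\mathbb R^N$, a profile $s\in\mathbb R^p$ repeated in every cycle, and a set $D$ of deviants. Its residual is $e=v-h-s$ and its error is $\sum_{t\notin D}e_t^2$. Its storage is the number of buckets of $h$ plus $|D|$.*

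An *event* is a break or a deviant, so storage is one more than the number of events. An event lies *inside* an interval $J$ of phases if it is a deviant with phase in $J$, or a break between two points of one cycle that both have phase in $J$.

In our first problem the $p$ profile entries are a fixed overhead, the same for all representations.

**Problem 1 (Optimal Seasonal Deviant Set)** *Given $v$, $p$ and $B\le N$, find a representation of least error among those of storage at most $B$.*

A nonzero profile entry records a departure from the trend that recurs in every cycle. We call it a *periodic deviant*. Our second problem limits each kind of object separately.

**Problem 2 (Optimal Periodic Deviants)** *Given $v$, $p$, $B$, $\kappa$ and $\rho$, find a representation of least error among those with at most $B$ buckets, $\kappa$ deviants and $\rho$ periodic deviants.*

We write OPT for the least error in the problem under discussion.

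## 4 Hardness of Exact Budgets

We reduce from Max-Cut, which is NP-hard [GJS76] and has no polynomial-time approximation scheme unless P = NP [ALM+98].

Take a graph with vertices $1,\dots,p$ and $q$ edges, and put $R=p^2+1$. For each edge $a<b$ and each sign $\sigma=\pm1$, create $R$ cycles. Thus $N=2Rqp$. Give point $t$ the *label* $g(t)=2Nt^2+t$ and the value $5g(t)$, with one exception per cycle. In a cycle created for $(a,b,\sigma)$, the point of phase $b$ takes the label of the point of phase $a$, and that point's value plus $\sigma$. We call these two points a *planted pair*.

A nonzero difference $g(t)-g(t')$ determines $t$ and $t'$. Indeed, its residue modulo $2N$ gives $t-t'$, and division then gives $t+t'$.

**Theorem 1** *(a) Deciding whether OPT $=0$ in Problem 1 is NP-hard, even for integer values of size $O(N^3)$.*

*(b) Suppose the profile is indexed by an arbitrary attribute of each point instead of its phase. For some constant $\epsilon>0$, unless P = NP, no polynomial algorithm finds a zero-error representation of storage at most $(1+\epsilon)B$ whenever one of storage $B$ exists.*

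**Proof.** Given a cut with $K$ edges, let $s$ be the indicator of one side. Then $v-s$ agrees on the two points of $RK$ planted pairs. Put each such pair in a bucket, make the points between them deviants, and give every other point its own bucket. The error is zero and the storage is at most $N-RK$.

Conversely, take a representation with zero error. A *link* is a pair of successive non-deviant points in the same bucket. The storage is at least $N$ minus the number of links.

A link $(t,t')$ with phases $(a,b)$ satisfies $v_t-v_{t'}=s_a-s_b$. This number determines the difference of the two labels, because the signs change it by at most 2. If the link is not a planted pair, that difference is nonzero and determines both labels. A label and a phase determine a point. Hence at most $p^2<R$ links are not planted.

An edge $\{a,b\}$ supplies at most $R$ planted links, and supplies none unless $|s_a-s_b|=1$. All such edges are cut when the vertices are divided by the parity of $\lfloor s_a\rfloor$. So $\ell$ links yield a cut with more than $\ell/R-1$ edges. Taking $B=N-RK$ proves (a).

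For (b), keep only the planted pairs, with their phases as attributes. There are now $4Rq$ points. Let $K\ge q/2$ be the maximum cut size and put $B=4Rq-RK$. Storage $(1+\epsilon)B$ forces at least $RK-4\epsilon Rq$ links, and so a cut with more than $(1-8\epsilon)K-1$ edges. We can try every value of $K$. Algorithms for all $\epsilon$ would therefore give an approximation scheme for Max-Cut. ∎

By (a), unless P = NP, no polynomial algorithm that keeps the budget exactly has a finite approximation ratio. The same holds for Problem 2, by taking $\rho=p$ and trying every division of the budget. Taking $\epsilon<1/N$ also rules out schemes polynomial in both $N$ and $1/\epsilon$. For randomized algorithms the corresponding assumption is NP ⊄ BPP.

## 5 Algorithms

We now approximate Problem 1. Let $0<\epsilon\le1$, and let $\eta$ be a sufficiently small constant multiple of $\epsilon$ with $1/\eta$ an integer. All constants hidden by $O(\cdot)$ are absolute.

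### 5.1 A Rough Fit

Choose a cycle uniformly at random and subtract it from every cycle of $v$. Apply Fact 1 to the result, with $k$ a sufficiently large constant times $B$, to obtain a histogram $h^0$ with $O(B)$ buckets. Let $s^0_j$ be the mean of $v-h^0$ over phase $j$, and set

$$e^0=v-h^0-s^0,\qquad E_0=\|e^0\|^2 .$$

The entries of $e^0$ sum to zero in each phase.

**Lemma 1** *With probability at least $9/10$, $E_0=O(\mathrm{OPT})$.*

**Proof.** In an optimal representation, turn each deviant into a bucket of one point. This gives $v=h+s+e$, where $h$ has at most $2B$ breaks and $\|e\|^2=\mathrm{OPT}$. Let $h'$ and $e'$ be the periodic repetitions of the chosen cycle of $h$ and $e$. The input to Fact 1 is $(h-h')+(e-e')$.

If $h$ has $b$ breaks within the chosen cycle, then $h'$ has at most $2bM$ breaks. The expectation of $b$ is at most $2B/M$, and that of $\|e'\|^2$ is OPT. By Markov's inequality, with probability at least $9/10$ the histogram $h-h'$ has $O(B)$ buckets and error $O(\mathrm{OPT})$. Fact 1 loses only a constant factor, and refitting the profile cannot increase the error. ∎

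We assume from now on that $E_0=O(\mathrm{OPT})$.

### 5.2 Blocks of Phases

If $B\le\eta M$, all phases form one *block*. Otherwise we scan the phases from left to right. Each block takes at least one phase and is extended as long as both of these conditions hold:

- at most $\eta^2M$ breaks of $h^0$ lie inside it;
- the sum of squares of $e^0$ over its phases is at most $\eta^3ME_0/B$.

Two successive blocks together violate a condition, so there are $O(B/(\eta^3M))$ blocks. We then split each block with fewer than $1/\eta$ phases into single phases. This leaves $O(B/(\eta^4M))$ blocks.

**Lemma 2** *Some representation with storage at most $(1+O(\eta))B$ and error at most $(1+O(\eta))\mathrm{OPT}$ has a profile $s^0+c$, where $c$ is constant on each block.*

**Proof.** Start from an optimal representation $(h,s,D)$ with residual $e$, and put $u=s-s^0$. A block of one phase needs no change. Call any other block *heavy* if more than $\eta M$ events lie inside it, and *light* otherwise.

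*Heavy blocks.* There are fewer than $B/(\eta M)$ heavy blocks, and in particular none if $B\le\eta M$. Together they contain at most $\eta B$ breaks of $h^0$, and the restriction of $e^0$ to them has norm at most $\eta\sqrt{E_0}$. The rough fit is thus nearly exact on them, which lets us copy one phase of the optimum across each block.

Put $z=e-e^0=h^0-h-u$. Consider a heavy block with $n\ge1/\eta$ phases and $k$ deviants. At least $n-1$ of its phases hold at most $k/2$ deviants each. Among these choose the phase $j$ with the least sum of $z_{rj}^2$ over non-deviant points. Let $\zeta_r=0$ if $(r,j)\in D$, and $\zeta_r=z_{rj}$ otherwise.

Remove all deviants from the block, and use on it the profile $s^0+u_j$ and, in cycle $r$, the trend $h^0-u_j-\zeta_r$. The residual there becomes $e^0+\zeta_r$. By the choice of $j$, the quantity $n\sum_r\zeta_r^2$ is at most $1/(1-\eta)$ times the sum of $z^2$ over the block's former non-deviant points. After all heavy blocks are treated, the triangle inequality bounds the square root of the error by

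$$(1-\eta)^{-1/2}\big(\sqrt{\mathrm{OPT}}+\eta\sqrt{E_0}\big)+\eta\sqrt{E_0}=(1+O(\eta))\sqrt{\mathrm{OPT}}.\tag{1}$$

To count breaks, make the change in three steps.

1. In each cycle replace $h$ on the block by the constant $h_{rj}$. This only deletes and repeats values, so the number of breaks does not grow.
2. Add $h^0-h^0_{rj}$ on the block. This creates at most three breaks for each break of $h^0$ inside the block.
3. In cycles with $(r,j)\in D$, add a constant on the block. This creates at most $2(k/2)$ breaks, paid for by the $k$ deviants removed.

The storage grows by at most $3\eta B$ in total.

*Light blocks.* Let $J$ be light. Call a cycle *bad* if it has an event or a break of $h^0$ inside $J$, and *good* otherwise. The number $\beta$ of bad cycles is $O(\eta M)$, so $\beta\le M/4$. Write $e_r,e^0_r$ for the restrictions to cycle $r$ and block $J$. Let $a$ be the restriction of $u$ to $J$ minus its mean. Subtracting $a$ from the profile makes $u$ constant on $J$ and changes $e_r$ to $e_r+a$.

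In a good cycle, $e_r$ equals $e^0_r-a$ plus a constant. Its error therefore changes by $2\langle e^0_r,a\rangle-\|a\|^2$. Moreover, the sum of $e^0_r$ over good cycles is minus its sum over bad cycles. In a bad cycle whose error on $J$ is $x$, the error grows by at most $2\sqrt x\,\|a\|+\|a\|^2$.

Let $E(J)$ and $E_0(J)$ be the errors of the optimum and of the rough fit on $J$. By Cauchy–Schwarz the total change is at most

$$2\|a\|\sqrt\beta\Big(\sqrt{E(J)}+\sqrt{E_0(J)}\Big)-(M-2\beta)\|a\|^2\le\frac{4\beta}{M}\big(E(J)+E_0(J)\big).\tag{2}$$

These bounds sum to $O(\eta)\mathrm{OPT}$, and the storage is unchanged. ∎

The values of $c$ are the *offsets* of the blocks. With only one block, the offset can be moved into the trend. Applying (2) to the whole period, with $\beta=O(B)$, gives a useful special case.

**Corollary 1** *Suppose $B/M$ is at most a sufficiently small constant. With probability at least $9/10$, the optimal nonseasonal representation of $v-s^0$ with storage $B$ has error at most $(1+O(B/M))\mathrm{OPT}$.*

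### 5.3 Compressing the Series

We next divide the time axis into *pieces*. Cut at every break of $h^0$. If there is more than one block, also cut at both ends of every block in every cycle. Subdivide greedily so that the sum of squares of $e^0$ on each piece with more than one point is at most $\eta^2E_0/B$. Finally, split pieces with fewer than $1/\eta$ points into single points.

There are $O(B/\eta^5)$ pieces. When there are several blocks, the two conditions of Section 5.2 show that each block accounts for $O(M/\eta)$ pieces.

A representation is *aligned* if all its breaks are between pieces and each deviant is a piece by itself.

**Lemma 3** *The representation in Lemma 2 may be taken to be aligned.*

**Proof.** Only $O(B)$ pieces with more than one point contain a deviant or an internal break. The restriction of $e^0$ to them has norm $O(\eta\sqrt{E_0})$. On such a piece, $z=e-e^0=h^0-c-h$, and $h^0-c$ is constant.

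If the piece has at most one deviant, extend over it the value of $h$ at the non-deviant point with least $|z|$. The number of breaks does not grow. If it has two or more deviants, set $h=h^0-c$ on it, at a cost of at most two breaks. In both cases remove its deviants. The storage does not grow.

The piece has at least $1/\eta$ points. So the new sum of $z^2$ on it is at most $1/(1-\eta)$ times the old sum over non-deviant points, and the error is bounded as in (1). ∎

Let $n_I$ be the length of piece $I$ and $y_I$ the mean of $v-s^0$ on it. The error of an aligned representation with profile $s^0+c$ is

$$\sum_I\sum_{t\in I}\big((v-s^0)_t-y_I\big)^2+\sum_{I\text{ not deviant}}n_I\,(y_I-c_I-h_I)^2.\tag{3}$$

The first sum is fixed. We call the second the *reduced error*. It depends only on the lengths, means and blocks of the pieces.

### 5.4 Searching for the Offsets

Group the blocks into *windows* of $w=\eta^{-5}$ successive blocks, the last possibly shorter. If there are several windows, their number is $O(\eta B/M)$, and we cut the series at both ends of every window in every cycle. In all cases we also cut after every $L=\eta^{-6}$ pieces.

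These $O(\eta B)$ cuts divide the series into *chunks*. Each chunk has at most $L$ pieces and belongs to one window. Starting a new bucket at every cut costs $O(\eta B)$ storage, and windows then interact only through the budget.

A *pattern* for a chunk specifies its bucket boundaries and its deviant pieces. There are at most $4^L$ patterns. For a fixed pattern, minimizing (3) over the bucket values leaves a reduced error of the form $\|b-Ac\|^2$, where $c$ now lists the at most $w$ offsets of the window. The pattern that makes each piece a bucket has storage at most $L$ and reduced error zero for every $c$.

The offsets may be arbitrarily large, so we do not search a grid. We fit them to a few random chunks.

**Lemma 4** *Let $Q_i(c)=\|b_i-A_ic\|^2$ for $1\le i\le n$ and $c\in\mathbb R^w$. Draw $m$ indices independently and uniformly, and let $\hat c$ minimize the sum of the drawn functions. The sample determines a set $X$ of indices such that*

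$$\mathbb E|X|\le\frac{nw}{\eta(m+1)},\qquad \mathbb E\sum_{i\notin X}Q_i(\hat c)\le(1-\eta)^{-2}\min_c\sum_iQ_i(c).$$

**Proof.** Given $i$, append it to the sample and stack the $m+1$ matrices. Let $H$ be the orthogonal projection onto the column space of the stack, and $H_i$ its last diagonal block. Put $i$ in $X$ if $\operatorname{tr}H_i>\eta$.

Let $c'$ be a minimizer for the enlarged sample. If the appended vector $b_i$ were replaced by $A_i\hat c$, then $\hat c$ would be a minimizer. Fitted values are obtained by applying $H$, so $A_ic'-A_i\hat c=H_i(b_i-A_i\hat c)$. Equivalently,

$$b_i-A_ic'=(I-H_i)(b_i-A_i\hat c).$$

Since $H_i$ is positive semidefinite, $Q_i(\hat c)\le(1-\eta)^{-2}Q_i(c')$ whenever $i\notin X$.

Now take $i$ uniformly at random, so that the $m+1$ indices are exchangeable. As $\operatorname{tr}H\le w$, we have $\mathbb E\operatorname{tr}H_i\le w/(m+1)$. This gives the first bound. Also, $\mathbb EQ_i(c')$ is the expected minimum of the average of the $m+1$ functions, which is at most $\min_c n^{-1}\sum_iQ_i(c)$. This gives the second. ∎

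In each window the algorithm draws $m=\eta^{-14}$ chunks. For every assignment of patterns to them, it computes offsets minimizing their total reduced error and records the result as a *candidate*. It performs $O(1/\eta)$ independent trials of this procedure. Each window receives $2^{\mathrm{poly}(1/\eta)}$ candidates.

### 5.5 Dividing the Budget

A *menu* is a list of pairs (storage, error). A *selection* takes one pair from each of several menus and adds them.

**Lemma 5** *Given $n$ menus with integer storage values in $[1,S]$, one can compute a menu of $\mathrm{poly}(\log(nS),1/\eta)$ selections with the following property. Every selection is matched by a listed one with no more error and at most $1+\eta$ times the storage. Apart from sorting the input menus, the time is $n\cdot\mathrm{poly}(\log S,1/\eta)$.*

**Proof.** Combine the menus in a balanced binary tree, with the leaves at height 1. At height $i$, group storage values into ranges of ratio $1+\eta/(4i^2)$ and keep the pair of least error in each range. The product of these ratios is at most $1+\eta$. A trimmed menu at height $i$ has $O(i^2(i+\log S)/\eta)$ entries, and there are $O(n/2^i)$ such menus. Summing over $i$ gives the time bound. ∎

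Once a candidate is fixed, each chunk of its window has a menu with one pair per pattern. We combine these menus by Lemma 5, and take the union over all candidates as the menu of the window. A second application of the lemma combines the windows. We return the entry of least error with storage at most $(1+\epsilon)B$, or a single bucket if there is no such entry.

**Theorem 2** *For every instance of Problem 1 and every $0<\epsilon\le1$, the algorithm takes $O(N)+2^{\mathrm{poly}(1/\epsilon)}B$ time. It returns a representation with storage at most $(1+\epsilon)B$ whose error, with probability at least $2/3$, is at most $(1+\epsilon)\mathrm{OPT}$.*

**Proof.** Condition on the event of Lemma 1. Take the representation of Lemma 3, start a new bucket at each cut, and call the resulting patterns *correct*.

Consider one trial. In each window choose the candidate obtained from the correct patterns of the sampled chunks, and apply Lemma 4. Store the chunks in $X$ piece by piece, and give the others their correct patterns. There are $O(B)$ chunks in all, so the expected extra storage is

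$$O\big(BLw/(\eta m)\big)=O(\eta^2B).$$

The expected reduced error is at most $(1-\eta)^{-2}$ times that of the representation of Lemma 3.

By Markov's inequality, the extra storage is $O(\eta B)$ except with probability $\eta/4$. The reduced error is at most $1+\eta$ times its expectation with probability at least $\eta/2$. Thus a trial meets both bounds with probability at least $\eta/4$, and some trial does so with probability at least $9/10$. The two uses of Lemma 5 multiply the storage by at most $(1+\eta)^2$. Both guarantees follow from (3) and the choice of $\eta$.

The rough fit, the blocks, the pieces and the output take $O(N)$ time. Generating candidates and building the window menus takes $2^{\mathrm{poly}(1/\eta)}$ time per chunk. If there are several windows, there are $O(B/M)$ of them, each with storage $O(wM/\eta)$. Combining them therefore also takes $2^{\mathrm{poly}(1/\eta)}B$ time. ∎

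## 6 Mining Periodic Deviants

Section 5 exchanges deviants for breaks and changes the profile freely. Problem 2 permits neither. Its deviants may far outnumber its buckets, and may be a majority in many phases. We use a different method, which also allows more general trends.

Let $\mathcal F$ be a finite family of *shapes*, each a function on $\{1,\dots,N\}$, and let $G$ be a finite set of numbers containing 0. In the *discrete* version of Problem 2, a bucket is an interval on which the trend equals one shape, and all profile entries lie in $G$. A break now means a bucket boundary. Polynomials of fixed degree with $O(\log N)$-bit coefficients form a family of size $N^{O(1)}$.

Fix an optimum with trend $h^*$, profile $s^*$ and residual $e^*$. There are at most $N|\mathcal F||G|$ possible squared residuals. We try as a scale $U$ each positive one multiplied by each of $1,2,4,\dots,2^{\lceil\log_2N\rceil}$. If OPT $>0$, one choice satisfies $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. If OPT $=0$, we analyze the choice of the least positive squared residual. (If there is none, every representation is exact.) As before, $\eta$ is a small constant multiple of $\epsilon$.

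### 6.1 Truncated Errors

We first replace the deviant budget by quantities that add over phases. Put $\kappa'=\max(\kappa,1)$ and

$$\phi_\theta(e)=\sum_t\min(e_t^2,\theta),\qquad\Theta=\{\,i\eta U/\kappa' : 1\le i\le\eta^{-2}\,\}.$$

The largest threshold is $\Lambda=U/(\eta\kappa')$. Since $\phi_\theta(e^*)\le\mathrm{OPT}+\kappa\theta$, we have $\phi_\Lambda(e^*)\le2U/\eta$.

**Lemma 6** *Suppose $\phi_\theta(e)\le\phi_\theta(e^*)+\eta U$ for all $\theta\in\Theta$. Then removing at most $(1+2\eta)\kappa$ entries of $e$ leaves error at most $\mathrm{OPT}+2\eta U$.*

**Proof.** The hypothesis at $\Lambda$ shows that at most $k=\lfloor\kappa+2\eta\kappa'\rfloor$ entries have square at least $\Lambda$. Here $\kappa\le k\le(1+2\eta)\kappa$, including when $\kappa=0$.

We may assume $k<N$. Remove the $k$ entries of largest magnitude, and let $x<\Lambda$ be the largest remaining square. Choose $\theta\in\Theta$ with $x\le\theta\le x+\eta U/\kappa'$. The remaining error is

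$$\phi_x(e)-kx\le\phi_\theta(e)-\kappa x\le\mathrm{OPT}+\kappa(\theta-x)+\eta U\le\mathrm{OPT}+2\eta U.\qquad∎$$

### 6.2 Comparing Profiles on a Few Cycles

A few cycles cannot estimate $\phi_\theta$, since most of it may come from rare cycles. They can, however, estimate how it changes when the profile changes.

**Lemma 7** *Let $d(x)=\min(|x|,\sqrt\theta)$ and $g_a(x)=d(x-a)^2-d(x)^2$. Let $Y$ be a random variable with finitely many values, and let $\hat{\mathbb E}$ denote the average over $m$ independent copies. There is a function $Z$ of the sample, with $\mathbb EZ^2=O(\mathbb E\,d(Y)^2/m)$, such that for all real $a$,*

$$\big|\mathbb Eg_a(Y)-\hat{\mathbb E}g_a(Y)\big|\le d(a)\,Z.$$

**Proof.** We have $|d(x)-d(a)|\le d(x-a)\le d(x)+d(a)$. Hence

$$g_a(x)=d(a)^2+d(a)\,d(x)\,\psi_a(x),\qquad|\psi_a|\le2,$$

where we set $\psi_a(x)=0$ if $ax=0$. The line splits into $O(1)$ intervals on which $\psi_a$ is a ratio of polynomials of degree at most two. So each set $\{\psi_a>y\}$ is a union of $O(1)$ intervals.

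Write $\psi_a=-2+\int_{-2}^2\mathbf 1[\psi_a>y]\,dy$. The required inequality then holds with $Z$ a constant multiple of

$$W=\sup_{\text{intervals }I}\big|(\mathbb E-\hat{\mathbb E})\,[d(Y)\mathbf 1_I(Y)]\big|.$$

By symmetrization, $\mathbb EW^2\le4m^{-2}\,\mathbb E\sup_I\big(\sum_i\sigma_id(Y_i)\mathbf 1_I(Y_i)\big)^2$, where the $\sigma_i$ are independent random signs. When the sample is sorted, each such sum is a difference of two partial sums. Doob's $L^2$ inequality gives $\mathbb EW^2\le64\,\mathbb E\,d(Y)^2/m$. ∎

### 6.3 Searching for the Profile

For each interval $J$ of phases we build a list of profiles on $J$. Put $m=\eta^{-8}$. Enumerate all $m$-tuples of cycles, and all trends on their restrictions to $J$ that have at most $4m/\eta$ breaks in total. For one such guess and a profile $s$, let $\hat\phi_\theta(s)$ be $M/m$ times the truncated error on the sampled points.

Round each phase's contribution to $\hat\phi_\theta$ down to a multiple of $\eta^2U/p$. The *signature* of a profile consists of its number of nonzero entries and its rounded totals for all $\theta\in\Theta$. We discard signatures with a total above $8U/\eta$, which leaves $(p/\eta)^{O(\eta^{-2})}$ of them. Signatures add over phases, so dynamic programming finds one profile for each attainable signature. These profiles, over all guesses, form the list of $J$.

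Write $\phi^J_\theta$ for the truncated error over all points with phase in $J$. Put $F_J=\phi^J_\Lambda(e^*)$ and $\delta_J=\eta^2U|J|/p$.

**Lemma 8** *Suppose at most $M/\eta$ breaks of $h^*$ lie inside $J$. Then the list of $J$ contains a profile $s$, with as many nonzero entries as $s^*$ has on $J$, such that for all $\theta\in\Theta$,*

$$\phi^J_\theta(v-h^*-s)\le\phi^J_\theta(e^*)+O(\delta_J+\eta^3F_J).$$

**Proof.** Draw $m$ cycles independently and uniformly. Apply Lemma 7 to each phase $j\in J$ and each $\theta\in\Theta$, with $Y=e^*_{rj}$ for a random cycle $r$, and call the resulting variable $Z_{j\theta}$. With $h^*$ as the guessed trend, Markov's inequality shows that each of the following fails with probability at most $1/4$:

- the sampled cycles have at most $4m/\eta$ breaks inside $J$;
- $\hat\phi_\Lambda(s^*)\le4F_J$;
- $M\sum_{j,\theta}Z_{j\theta}^2=O(F_J/(\eta^2m))=O(\eta^6F_J)$.

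Fix a sample satisfying all three. The corresponding guess is enumerated. Since $4F_J\le8U/\eta$, it contributes a profile $s$ with the signature of $s^*$. In particular, $\hat\phi_\theta(s)\le\hat\phi_\theta(s^*)+\delta_J$ for every $\theta\in\Theta$.

Fix $\theta$ and put $a_j=s_j-s^*_j$. From $d(a)\le d(x-a)+d(x)$ we obtain

$$M\sum_jd(a_j)^2\le2\hat\phi_\theta(s)+2\hat\phi_\theta(s^*)=O(F_J+\delta_J).$$

By Lemma 7 and Cauchy–Schwarz, replacing $s^*$ by $s$ increases $\phi_\theta^J$ by at most

$$\delta_J+M\sum_jd(a_j)Z_{j\theta}\le\delta_J+O\Big(\sqrt{(F_J+\delta_J)\,\eta^6F_J}\Big)=O(\delta_J+\eta^3F_J).\qquad∎$$

For a fixed profile, the best trend and deviants are found by a left-to-right dynamic program. Its state is the current point, the current shape, and the numbers of buckets and deviants used.

If $B\le M/\eta$, we run this program on the whole series for every profile in the list of $\{1,\dots,p\}$.

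Otherwise we run it for every interval $J$ and every profile in its list, on the points with phase in $J$, starting a new bucket in each cycle. A second dynamic program partitions the phases into intervals and divides the three budgets among them.

In both cases we return the least error found, over all $U$, within the budgets $(1+\epsilon)B$, $(1+\epsilon)\kappa$ and $\rho$.

**Theorem 3** *For the discrete version of Problem 2, the algorithm is deterministic and takes $(N|\mathcal F||G|)^{\mathrm{poly}(1/\epsilon)}$ time. It returns at most $(1+\epsilon)B$ buckets, $(1+\epsilon)\kappa$ deviants and $\rho$ periodic deviants, with error at most $(1+\epsilon)\mathrm{OPT}$.*

**Proof.** If $B\le M/\eta$, Lemma 8 applies to the whole period. Otherwise, partition the phases greedily into intervals with at most $M/\eta$ breaks of $h^*$ inside each. Every interval but the last accounts for more than $M/\eta$ breaks, counting those at its right end. There are therefore at most $1+\eta B/M\le2\eta B/M$ intervals, and cutting $h^*$ at their ends adds at most $2\eta B$ buckets.

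Join the profiles supplied by Lemma 8. The result has at most $\rho$ nonzero entries. Since $\sum_J\delta_J=\eta^2U$ and $\sum_JF_J\le2U/\eta$, each $\phi_\theta$ increases by $O(\eta^2U)$, which is at most $\eta U$.

Lemma 6 now supplies the deviants, with error at most $\mathrm{OPT}+2\eta U$. If OPT $>0$, this is at most $(1+4\eta)\mathrm{OPT}$. If OPT $=0$, it is below the least positive squared residual, so the error is zero. The dynamic programs find a representation at least this good. The time bound follows from the numbers of guesses and signatures. ∎

For histograms of integer data, the restriction to finite sets can be dropped.

**Corollary 2** *If the data are integers of magnitude at most $V\ge1$, the guarantee of Theorem 3 holds for Problem 2 with arbitrary real bucket values and profile entries, in $(NV)^{\mathrm{poly}(1/\epsilon)}$ time.*

**Proof.** From an optimum, form a multigraph whose vertices are buckets and phases and whose edges are the non-deviant points. Merge all phases with profile entry zero into one vertex. In every component not containing that vertex, shift bucket values and profile entries in opposite directions until one vertex has value zero. Since $\mathrm{OPT}\le NV^2$, following paths shows that all values now have magnitude at most $2VN^2$.

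If OPT $=0$, all values are integers. Otherwise some circuit has a nonzero alternating sum of data values, for an exact fit would exist if none did. The residuals on that circuit have total magnitude at least 1, so $\mathrm{OPT}\ge1/N$.

Round all values to multiples of $\eta/N$. Integers are preserved, and when OPT $>0$ the residual moves by at most $\eta/\sqrt N\le\eta\sqrt{\mathrm{OPT}}$ in norm. Apply Theorem 3, with accuracy $\epsilon/3$, to this grid. ∎

## 7 Conclusion

Adding a periodic profile makes the search for optimal deviants NP-hard. With a shared budget, however, storage and error can both be approximated to any fixed accuracy in randomized linear time. With separate budgets and bounded precision, periodic deviants can be mined by a polynomial-time scheme. Periodicity is essential here: for an arbitrary attribute, no such scheme exists unless P = NP.

The results are theoretical. Their dependence on $\epsilon$ is large and we report no experiments, although the procedure of Corollary 1 is simple to implement. We do not know whether Problem 2 has a near-linear scheme. Several unrelated periods, and periodic deviants that start and stop within the series, also remain open.
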